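# Rise, peak and saturation of chaos in the mean-field state of random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Large random networks of rate neurons become chaotic when the coupling strength $g$ exceeds one. Simulations by Engelken, Wolf and Abbott suggest that the entropy rate and attractor dimension per neuron first grow with $g$, then level off, and finally decline, although the largest Lyapunov exponent keeps growing. Recent mean-field theories reproduce the Lyapunov spectrum numerically at a given $g$.

Here we determine both ends of this curve rigorously for the noise-free, continuous-time tanh network. We assume that the single-neuron statistics are those of the stationary solution of Sompolinsky, Crisanti and Sommers, and we send the network size to infinity before the observation time. Entropy rate and dimension mean the sum of the positive exponents and the Kaplan–Yorke dimension. We prove a maximum principle for the whole spectrum, which also implies its point symmetry. Near the onset of chaos, the entropy rate grows like $(g-1)^5$ and the dimension like $(g-1)^3$, with amplitudes given by a parameter-free variational problem. At strong coupling, both converge to positive limits **from above**, with an excess $g^{-2/3+o(1)}$.

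Both quantities therefore peak at a finite coupling, and both also saturate. The overshoot is caused by rare events in which the input to a neuron grazes its threshold.

## I. Summary for Kids

Picture a stadium where everybody holds a card that is black on one side and white on the other. Each person turns the card according to what the others are showing. A knob sets how strongly people react. When the knob is low, nothing happens. When it is higher, the stadium flickers in a way that nobody can predict.

Does turning the knob further always make more surprises? In our mathematical stadium, it does not. At a very high setting, a card is nearly always fully black or fully white, and a small nudge matters only at the moment when it flips. At a slightly lower setting, people who *almost* flip their card feel the nudge too. These near misses add a few extra surprises. So the most surprising setting is somewhere before the end of the dial.

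## II. Introduction

Sompolinsky, Crisanti and Sommers (SCS) described the chaotic state of a random rate network by a stationary Gaussian process and derived its largest Lyapunov exponent [1]. This exponent behaves like $(g-1)^2/2$ near onset and diverges at strong coupling [1,2]. One exponent, however, says little about the amount of chaos in a network with many unstable directions.

Engelken, Wolf and Abbott computed all the exponents numerically [3]. They found a spectrum whose shape is independent of network size and symmetric about $-1$, and they proposed a semicircle approximation near onset. At large $g$, their entropy rate and dimension flatten and then decrease slightly. Simulations cannot show whether this decrease continues to zero, or whether it survives in infinite networks.

Clark [4] and Wang and Dai [5] recently derived self-consistent equations for the spectrum. Their derivations assume that a regularization can be removed after the large-network limit, and they solve the equations numerically. Wang and Dai list the spectral density and critical amplitudes near onset as open questions.

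We work in the stationary SCS state, with infinite network size taken before infinite time. We first show that the spectrum is obtained by maximizing over a single function of time. This turns questions about the spectrum into inequalities. We then derive the critical law at onset, identify the spectrum at infinite coupling, and prove that entropy rate and dimension overshoot their limits.

## III. Model

The network and its tangent dynamics are

$$\dot h_i=-h_i+g\sum_jW_{ij}\tanh h_j,\qquad \dot M=\big(-1+W\operatorname{diag}(a_i(t))\big)M,\quad M(0)=1.\tag{1}$$

The $W_{ij}$, $i\ne j$, are independent $\mathcal N(0,1/N)$ variables, and $W_{ii}=0$. We call $a_i=g\operatorname{sech}^2h_i$ the *gain* of neuron $i$. The finite-time Lyapunov exponents are the logarithms of the singular values of $M(T)$, divided by $T$.

For $g>1$, the *SCS process* is the centered stationary Gaussian process $h(t)$ whose nonzero covariance $\Delta$ decreases to zero and solves

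$$\Delta-\Delta''=g^2\,\mathbb E[\tanh h(0)\tanh h(\tau)],\qquad\Delta'(0)=0.\tag{2}$$

It exists and is unique (Appendix A). Its gain is $a(t)=g\operatorname{sech}^2h(t)$. We write $\bar a=\mathbb Ea$ and $C_a(\tau)=\mathbb E[a(0)a(\tau)]$.

**Mean-field assumption.** For every $T$, the empirical distribution of the $N$ gain paths on $[0,T]$ converges in probability to the law of $a$ as $N\to\infty$.

The paths may depend on $W$ in any way. The assumption holds for independent samples of $a$. It is also what mean-field theory asserts about the network after its transient; we do not prove that assertion.

Under this assumption, the distribution of the finite-time exponents has a deterministic limit $\nu_T$ as $N\to\infty$, and $\nu_T$ has a limit $\nu$ as $T\to\infty$ (Appendix B). We call $\nu$ the Lyapunov spectrum and set

$$F(\lambda)=\int(s-\lambda)_+\,\nu(ds),\qquad H=F(0),\qquad D=\inf_{\lambda<0}\frac{F(\lambda)}{|\lambda|}.$$

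Thus $F''=\nu$, and $H$ is the sum of the positive exponents per neuron. The top fraction $x$ of the exponents sums to $\inf_\lambda[F(\lambda)+\lambda x]$ per neuron, and this is nonnegative exactly when $x\le D$. Hence $D$ is the Kaplan–Yorke dimension per neuron. As in [3–5], we use these spectral quantities as the entropy rate and attractor dimension.

## IV. Lyapunov spectrum from a maximum principle

A *test function* is a real even function $S\in H^1(\mathbb R)$ whose Fourier transform $\hat S(\omega)=\int S(\tau)e^{-i\omega\tau}d\tau$ is bounded and nonnegative. We also write $S$ for convolution by $S$. For a stationary random operator $B$ on $L^2(\mathbb R)$, let $\mathcal TB$ be its expected trace per unit time. Define

$$\mathcal I(S,a)=\mathcal Tf(\sqrt a\,S\sqrt a),\qquad f(x)=\tfrac12\log(1+x^2).$$

This involves the gain of only one neuron.

**Theorem 1.** *Let $a$ be any bounded, nonnegative stationary process with continuous paths. Under the mean-field assumption, with $\mu=1+\lambda$,*

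$$F(\lambda)=(-\mu)_++\Psi(\mu),\qquad\Psi(\mu)=\sup_S\Big\{\mathcal I(S,a)-\frac12\int(S'^2+\mu^2S^2)\,d\tau\Big\}.\tag{3}$$

*The spectrum is symmetric about $-1$. Its upper edge is $-1+\sqrt{1-E_0}$, where $E_0=\inf\operatorname{spec}(-\partial_\tau^2+1-C_a)$. For the SCS gain, $H>0$ and $D>0$ for every $g>1$.*

The symmetry holds because $\Psi$ depends only on $\mu^2$, so it does not require time-reversible gains. The upper edge agrees with the SCS formula for the largest exponent.

## V. Entropy rate and dimensionality near the onset of chaos

Define

$$\mathcal F(z)=\sup_{\psi\in H^1(\mathbb R)}\Big\{\frac12\int\big[(6\operatorname{sech}^2t-1-z)\psi^2-\psi'^2\big]dt-\frac14\int|\hat\psi(k)|^4\frac{dk}{2\pi}\Big\}.\tag{4}$$

**Theorem 2.** *In the SCS state, let $g\downarrow1$ and $\kappa=(g-1)/\sqrt3$. The spectrum converges weakly to the semicircle law on $[-2,0]$. At its upper edge,*

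$$\kappa^{-5}F(\kappa^2z/2)\longrightarrow\mathcal F(z)\qquad\text{for every }z\in\mathbb R.$$

*Moreover,*

$$H\sim\frac{\mathcal F(0)}{9\sqrt3}\,(g-1)^5,\qquad D\sim\frac2{3\sqrt3}\,\min_{z<0}\frac{\mathcal F(z)}{|z|}\,(g-1)^3,$$

*and both amplitudes are positive and finite.*

The semicircle proposed in [3] is therefore correct in the bulk, but not in the region that determines $H$ and $D$. Multiples of $\operatorname{sech}^2t$ in (4) give

$$\mathcal F(z)\ge\frac{5(3-z)^2}{8(15-\pi^2)},\qquad z\le3.\tag{5}$$

A semicircle with the same upper edge would give $2(3-z)^{5/2}/15\pi$. It has the wrong edge exponent, and it underestimates $H$ by a factor of more than $1.6$.

## VI. Entropy rate and dimensionality overshoot their strong-coupling limits

As $g\to\infty$, the SCS process, normalized to unit variance, converges to a Gaussian process $u_\infty$. Its correlation function is the decaying solution of

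$$\rho_\infty-\rho_\infty''=\frac{\arcsin\rho_\infty}{\pi-2},\qquad\rho_\infty(0)=1.$$

The gain becomes a train of kicks at the zeros $t_j$ of $u_\infty$:

$$a_\infty=\sum_ja_j\delta_{t_j},\qquad a_j=\frac{2\beta}{|u_\infty'(t_j)|},\qquad\beta=(2-4/\pi)^{-1/2}.$$

For this gain, $\sqrt a\,S\sqrt a$ means the matrix $\sqrt{a_ja_k}\,S(t_j-t_k)$.

**Theorem 3.** *In the SCS state, let $g\to\infty$.*

1. *The spectrum converges weakly to the probability measure defined by (3) with $a=a_\infty$. This measure has unbounded support. Its entropy rate $H_\infty$ and dimension $D_\infty$ are positive and finite.*
2. *Both limits are approached from above:*
$$H(g)=H_\infty+g^{-2/3+o(1)},\qquad D(g)=D_\infty+g^{-2/3+o(1)}.$$
3. *For every $b>1$ and all sufficiently large $g$, we have $H(bg)<H(g)$ and $D(bg)<D(g)$.*

*Each of $H$ and $D$ attains its maximum over $g>1$ at a finite coupling.*

The mechanism is as follows. At finite $g$, the gain is an average of kick trains whose thresholds are spread over a width $1/g$. A fast crossing hardly notices this averaging. But $u_\infty'$ is locally Brownian, so a crossing with speed $g^{-1/3}$ can turn around within that width. Such grazing events occur at rate $g^{-2/3}$. Their kicks are large, and $f$ is concave at large arguments, so averaging them increases $\mathcal I$. The proof shows that all competing effects are at most $g^{-7/10+o(1)}$.

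## VII. Discussion

### A. Summary

In the stationary mean-field state, entropy rate and dimension rise with exponents five and three, attain a maximum, and descend to positive limits. The peak and the saturation reported in [3] are thus both properties of the infinite network in this state.

### B. Relation to previous work

The closest works are [4,5]. The use of a regularized determinant of the tangent dynamics is theirs, building on Deninger's formula [6]. Equation (C3) below is a finite-period version of their self-consistent equations. We justify the removal of the regularization in our order of limits, reduce the equations to a maximization, and derive Theorems 2 and 3. The Schrödinger operator and the leading behavior of the SCS covariance come from [1,2].

### C. Outlook

We have not shown that a given initial condition relaxes to the SCS state, or that infinite time may be taken before infinite size. We have also not shown that the maximum is unique. Its location, and the values of $H_\infty$ and $D_\infty$, could be computed from (3), in which every test function gives a lower bound.

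## Appendix: Overview

Appendix A treats the SCS covariance, and Appendix B constructs the spectrum. Appendices C and D prove Theorems 1 and 2. Appendix E analyzes threshold crossings, and Appendix F proves Theorem 3. Constants $c,C>0$ may change from line to line.

## Appendix A: The stationary mean-field solution

**Lemma 1.** *For $g>1$, Eq. (2) has exactly one nonzero solution $\Delta=q\rho$, $\rho(0)=1$, that decreases to zero. It is positive definite, and $\bar a<1$.*

*(a) As $g\downarrow1$, we have $q\to0$ and $1-C_a(\tau)=\kappa^2(1-6\operatorname{sech}^2\kappa\tau+o(1))$ uniformly in $\tau$.*

*(b) As $g\to\infty$, we have $g/\sqrt q=\beta+O(g^{-2})$, $-\rho''(0)\asymp1$, $|\rho'''|\le C$, $\bar a\ge1/2$ and $\int|C_a-\bar a^2|\le C\log g$. Moreover,*

$$\hat\rho_\infty\asymp(1+\omega^2)^{-2},\qquad|\hat\rho-\hat\rho_\infty|\le\frac{Cg^{-2}\log g}{1+\omega^2}.\tag{A1}$$

*Proof.* Let $\Phi(u)=q^{-1/2}\log\cosh(\sqrt q\,u)$, with $\Phi=|u|$ for $q=\infty$. For standard Gaussians $U,V$ with correlation $r$, let $P(r)$ be the correlation of $\Phi(U)$ and $\Phi(V)$. The Hermite expansion gives $P(r)=\sum p_kr^k$, a sum over even $k\ge2$ with $p_k\ge0$ and $\sum p_k=1$.

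Multiply (2) by $\Delta'$ and integrate from infinity. Using $\Delta'(0)=0$, we obtain

$$2g^2\operatorname{Var}\Phi(U)=q,\qquad\rho'^2=\rho^2-P(\rho),\qquad\rho-\rho''=\tfrac12P'(\rho),\qquad C_a=\tfrac12P''(\rho).\tag{A2}$$

For $u>0$, the derivative of $\Phi/\sqrt q$ decreases with $q$. Hence $\operatorname{Var}\Phi(U)/q$ decreases strictly from $1/2$ to $0$, which determines $q$. The function $r^2-P(r)$ is positive on $(0,1)$, with a double zero at $0$ and a simple zero at $1$. This determines an exponentially decaying $\rho$. Also $\bar a^2=p_2<1$.

For positive definiteness we use Fourier rearrangement, as in [7]. Let $\mathcal E(\psi)=\int[\psi'^2+\psi^2-P(\psi)]$. If $\psi(0)=1$ and $|\psi|\le1$, then $\mathcal E(\psi)\ge4\int_0^1\sqrt{r^2-P(r)}\,dr=\mathcal E(\rho)$. Let $\rho^\sharp$ have Fourier transform $|\hat\rho|$, and put $m=\rho^\sharp(0)\ge1$. Rearrangement preserves the quadratic terms and does not decrease integrals of even powers. Therefore

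$$\mathcal E(\rho)\le\mathcal E(\rho^\sharp/m)\le\mathcal E(\rho/m).$$

The function $s^{-1}\partial_s\mathcal E(s\rho)$ is strictly decreasing and vanishes at $s=1$ by (A2). So $\mathcal E(s\rho)$ is strictly increasing on $[0,1]$. Hence $m=1$ and $\hat\rho\ge0$.

(a) The $k$th Hermite component of $\log\cosh(\sqrt qU)$ has variance $c_k=q^k(\mathbb E[(\log\cosh)^{(k)}(\sqrt qU)])^2/k!$. Thus $c_2=\frac12q^2(1-2q+O(q^2))$ and $c_4\sim q^4/6$. Boundedness of the sixth derivative gives $\sum_{k\ge6}k^2c_k=O(q^6)$. It follows that $q\sim g-1$ and $1-p_2\sim p_4\sim\kappa^2$. By (A2), uniformly in $\tau$,

$$\rho'^2=\kappa^2\rho^2(1-\rho^2)(1+o(1)),\qquad1-C_a=\kappa^2(1-6\rho^2+o(1)).$$

This proves (a).

(b) Let $n_r$ be the density of $(U,V)$, and let $\xi,\xi'$ be independent with density $\frac12\operatorname{sech}^2$. Then

$$\operatorname{Var}\Phi(U)\,P''(r)=4\,\mathbb E\,n_r(\xi/\sqrt q,\xi'/\sqrt q).$$

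For $0\le r<1$, this is at most $C(1-r)^{-1/2}$. It differs from its value at $q=\infty$ by at most $C(1-r)^{-1/2}\min\{1,1/(q(1-r))\}$.

Integrate twice from $0$, and put $e(r)=q^{-1}(1-r+1/q)^{-1/2}$. We find $\operatorname{Var}\Phi(U)=1-2/\pi+O(1/q)$. Since $P(1)=P_\infty(1)=1$, we also find

$$|P'-P_\infty'|\le Cr\,e(r),\qquad|P-P_\infty|\le Cr^2(1-r)e(r),\qquad r^2-P(r)\asymp r^2(1-r).$$

The assertions preceding (A1) now follow from (A2), from $\rho'''=(1-C_a)\rho'$, and from $C_a\le C\min\{g,(1-\rho)^{-1/2}\}$.

The inverse function of $\rho$ is $\tau(r)=\int_r^1(s^2-P(s))^{-1/2}ds$. Hence $|\tau(r)-\tau_\infty(r)|\le Cq^{-1}\log(q/r)$, and

$$\int_0^\infty|P'(\rho)-P_\infty'(\rho_\infty)|\,d\tau\le C\int_0^1\frac{e(r)\,dr}{\sqrt{1-r}}+\int_0^1|\tau-\tau_\infty|P_\infty''\,dr\le\frac{C\log q}q.$$

By (A2), this gives the second part of (A1).

Finally, $(1+\omega^2)\hat\rho_\infty$ is proportional to the Fourier transform of $\arcsin\rho_\infty$. This transform is everywhere positive, since it is a series of odd convolution powers of $\hat\rho_\infty$ with positive coefficients. Substituting $\rho_\infty=\cos\theta$ in (A2) shows that $\arcsin\rho_\infty$ is smooth on $[0,\infty)$, has negative slope at $0$, and decays exponentially with its derivatives. Its transform is therefore asymptotic to $c/\omega^2$. ∎

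## Appendix B: Finite-time spectra and the trace per unit time

### Existence of the spectrum

We use asymptotic freeness [8]. Normalized traces of polynomials in $W$, $W^\top$ and bounded deterministic diagonal matrices with a limiting joint distribution converge in probability. In the limit, $W$ becomes a circular element $w$, with $\|w\|=2$, that is free from the diagonal variables. We denote the limiting trace by $\varphi$. The missing diagonal of $W$ has norm $o(1)$ and plays no role.

Fix $T$. On the event $\|W\|\le3$, whose probability tends to one, $M(T)$ is approximated uniformly in norm by an Euler product whose gains are rounded to a finite grid. There are only $e^{O(N)}$ choices of rounded gains.

For each choice, the moments of the squared singular values are $O(N^{-1/2})$-Lipschitz in the Hilbert–Schmidt norm of $W$ on this event. By Gaussian concentration, a fixed deviation has probability at most $e^{-cN^2}$. A union bound therefore permits arbitrary dependence of the gains on $W$. So $\nu_T$ exists, and it depends continuously on the law of $a$.

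Let $\dot Z_t=wa(t)Z_t$ with $Z_0=1$. Then

$$F_T(\lambda):=\int(s-\lambda)_+\,d\nu_T=T^{-1}\varphi\log^+(e^{-\mu T}|Z_T|).$$

Horn's inequalities for singular values and stationarity make $TF_T$ subadditive. Hence $F_T\to F=\inf_TF_T$. The $\nu_T$ have a common compact support, so they converge weakly to $\nu=F''$.

### Trace estimates

The functional $\mathcal T$ is a semifinite trace on stationary random operators, including those that are stationary only under a lattice of shifts. Write $\|B\|_p^p=\mathcal T|B|^p$. We use Hölder's inequality [9] and the standard facts that $B\mapsto\mathcal T\phi(B)$ inherits monotonicity and convexity from $\phi$ and has derivative $\mathcal T[\phi'(B)\,\cdot\,]$.

For a stationary function $d(t)$, put

$$B[d]=S^{1/2}dS^{1/2}=\int d(t)\,\sigma_t\otimes\sigma_t\,dt,\qquad\langle\sigma_t,\sigma_s\rangle=S(t-s).$$

The operators $B[a]$ and $\sqrt aS\sqrt a$ have the same nonzero spectral distribution. We have

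$$\|B[d]\|_1\le S(0)\,\mathbb E|d|,\qquad\|B[d]\|_2^2=\int S(\tau)^2\,\mathbb E[d(0)d(\tau)]\,d\tau.\tag{B1}$$

Since $0\le f'(x)\le\min(x,\frac12)$ for $x\ge0$, positive operators $B,B'$ satisfy

$$|\mathcal Tf(B)-\mathcal Tf(B')|\le\min\big\{\tfrac12\|B-B'\|_1,\ (\|B\|_2+\|B'\|_2)\|B-B'\|_2\big\}.\tag{B2}$$

## Appendix C: Proof of the maximum principle

Fix $\mu\ne0$. The case $\mu=0$ then follows by continuity of $F$ and monotonicity of the supremum in $\mu^2$.

### 1. A regularized determinant

Let $T=m\delta$. Let $\alpha$ be the diagonal $m\times m$ matrix with entries $\alpha_n=\delta+\delta^{-1}\int_{n\delta}^{(n+1)\delta}a$. With $U$ the cyclic shift, set

$$A=(e^{\delta\mu}U-1)/\delta,\qquad K=A^{-1}|A|^{1/2}\alpha|A|^{-1/2},\qquad X=1-wK.$$

The symbol of $A$ satisfies $|A(\omega)|^2\asymp1+\omega^2$ for $|\omega|\le\pi/\delta$.

Write $\operatorname{Tr}=\operatorname{tr}\otimes\varphi$. Block elimination and multiplicativity of the Fuglede–Kadison determinant [8] give

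$$\operatorname{Tr}\log|X|=\varphi\log|e^{\mu T}-Z|-\log|e^{\mu T}-1|,\tag{C1}$$

where $Z$ is the time-ordered product of the factors $1+\delta w\alpha_n$. The identity remains valid when the $w\alpha_n$ are replaced by arbitrary elements. Define

$$\mathcal D_\eta=\frac1{2T}\operatorname{Tr}\log(X^*X+\eta^2K^*K).$$

Since $X+wK=1$, the argument of the logarithm is at least $\eta^2/5$ for $\eta\le1$.

Let $\mathcal D_\eta^\circ$ be the same quantity when the random vector $(\alpha_n)$ is first rotated by an independent uniform element of $\mathbb Z/m$. Its law is then cyclically invariant.

At fixed $\delta$ and $\eta$, the logarithm can be approximated in norm, uniformly in $m$, by polynomials in $U^{\pm1},w,w^*$ and $\alpha$. Their normalized traces involve only the laws of boundedly many consecutive $\alpha_n$. Therefore $\mathcal D_\eta$ and $\mathcal D^\circ_\eta$ have a common limit $\mathcal D_{\eta,\delta}$ as $m\to\infty$.

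### 2. Evaluation as a maximum

We claim that

$$T\mathcal D_\eta^\circ=\max_p\Big\{\mathbb E\operatorname{tr}f\big(\sqrt\alpha\,p|A|^{-1}\sqrt\alpha\big)-\tfrac12\operatorname{tr}(p-\eta)^2\Big\},\tag{C2}$$

where $p$ ranges over the positive semidefinite circulant matrices.

Put $L=K^{-1}$ and $Y=L-w$. We use the Dyson equation for operator-valued semicircular elements [8] and its uniqueness theorem [10]. Applied to the Hermitian block matrix with off-diagonal entries $Y,Y^*$, they state that

$$P=\eta+\mathbb E(Q+L^*P^{-1}L)^{-1},\qquad Q=\eta+\mathbb E(P+LQ^{-1}L^*)^{-1}\tag{C3}$$

has exactly one positive definite solution, and that

$$P-\eta=\eta\,(\mathrm{id}\otimes\varphi)(Y^*Y+\eta^2)^{-1}.\tag{C4}$$

Equations (C3) are the critical point equations of

$$\tfrac12\mathbb E\log\det(1+KPK^*Q)-\tfrac12\operatorname{tr}(P-\eta)(Q-\eta).$$

For circulant $P,Q$, we may replace $K$ in the determinant by the Hermitian matrix $|A|^{-1/2}\alpha|A|^{-1/2}$. The functional is then symmetric in $P$ and $Q$. At $P=Q=p$ it equals the expression in (C2).

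That expression attains its maximum. Its first term increases with $p$, so every maximizer satisfies $p\ge\eta$ and is interior. By symmetry, both partial derivatives at $(p,p)$ vanish in circulant directions. By cyclic invariance, both gradients are themselves circulant, so they vanish. Thus $(p,p)$ is the unique solution of (C3).

The $\eta$-derivative of the maximum is $\operatorname{tr}(p-\eta)$. By (C4), this equals the $\eta$-derivative of

$$T\mathcal D_\eta^\circ=\tfrac12\operatorname{Tr}\log(Y^*Y+\eta^2)+\mathbb E\log|\det K|.$$

As $\eta\to\infty$, both sides of (C2) equal $m\log\eta+\mathbb E\log|\det K|+o(1)$. This proves (C2).

### 3. The continuum limit

Identify sequences with step functions of step $\delta$. A positive Toeplitz operator $S_1$ then has a piecewise constant kernel $s_{n-n'}$, and

$$\int|A|^2\hat S_1^2\frac{d\omega}{2\pi}=(1+O(\delta))\,\delta\sum_n\Big[\Big(\frac{s_{n+1}-s_n}\delta\Big)^2+\mu^2s_n^2\Big].\tag{C5}$$

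Averaging $S_1$ over translations gives convolution by the linear interpolant $S_2$ of the $s_n$. This is a test function, and $\int(S_2'^2+\mu^2S_2^2)$ is at most $1+O(\delta)$ times (C5). If (C5) is bounded, then $\|S_1-S_2\|_2=O(\delta)$. Also $S_1^{1/2}\alpha S_1^{1/2}=S_1^{1/2}(a+\delta)S_1^{1/2}$. By (B2), the discrete trace term therefore equals $\mathcal I(S_2,a)+O(\delta)$.

By (C4) and polynomial approximation, the symbols of the maximizers in (C2) converge uniformly as $m\to\infty$ to a continuous function $p\ge\eta$. It is even, by uniqueness. Thus $\mathcal D_{\eta,\delta}$ is the value per unit time of the functional in (C2) at this $p$, on the infinite lattice.

Let $\hat S_1=(p-\eta)/|A|$, and let $E$ be its energy (C5). The maximum is nonnegative and $f(x)\le x^{3/2}$. Hölder's inequality gives

$$E\le C\int(p/|A|)^{3/2}d\omega\le C(1+E^{3/4}).$$

So $E$ is bounded uniformly in small $\delta$ and $\eta$. By (B2), replacing $p/|A|$ by $\hat S_1$ costs $O(\eta)$. Hence

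$$\mathcal D_{\eta,\delta}\le\Psi(\mu)+O(\eta+\delta).\tag{C6}$$

### 4. Comparison with the Lyapunov spectrum

*Upper bound.* Replace each Euler factor by the exact one-step propagator, which differs from it by $O(\delta^2)$. Multiply the last factor by a unitary so that the product becomes $-|Z_T|$. Call the resulting operator $X'$. By (C1),

$$\operatorname{Tr}\log|X'|\ge T\big(F_T-(-\mu)_+\big).$$

The diagonal entries of $|A|^{-1}$ are $O(\delta\log(1/\delta))$. Therefore $\operatorname{Tr}|X'-X|\le C(T\delta+1)\log(1/\delta)$.

The column operator $(X;\eta K)$ is bounded below by $\eta/\sqrt5$. Since $\log x\le x-1$, perturbing it raises the trace of the logarithm of its modulus by at most $\sqrt5/\eta$ times the trace norm of the perturbation. Letting $T\to\infty$ gives

$$F-(-\mu)_+\le\mathcal D_{\eta,\delta}+C\eta^{-1}\delta\log(1/\delta).$$

Now use (C6), and let $\delta\to0$ and then $\eta\to0$.

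*Lower bound.* By (B2), it suffices to consider $\hat S\in C_c^\infty$. Insert $p=|A|\hat S$ in (C2) and let $\eta\downarrow0$. The left side converges monotonically to (C1) for the rotated gains. This is at most

$$\varphi\log^+(e^{-\mu T}|Z|)-T(-\mu)_++C.$$

Split the product $Z$ into blocks of length $T_0$ and use subadditivity. Divide by $T$, let $T\to\infty$, and then let $\delta\to0$. By step 3, the functional in (3) at $S$ is at most $F_{T_0}-(-\mu)_+$. Letting $T_0\to\infty$ proves (3).

### 5. Consequences

Differentiating (3) twice gives the symmetry.

We have $f(x)\le x^2/2$, with asymptotic equality as $x\to0$. By (B1), $\Psi(\mu)>0$ exactly when $\int(C_aS^2-S'^2-\mu^2S^2)>0$ for some test function. Because $C_a$ is positive definite, replacing $\hat S$ by $|\hat S|$ cannot decrease this form. So the restriction to test functions is immaterial, which gives the upper edge.

For the SCS gain, $\rho'$ is a sign-changing $L^2$ zero mode of $-\partial^2+1-C_a$. Hence $E_0<0$ and $H>0$. Since $F(\lambda)/|\lambda|\to1$ as $\lambda\to-\infty$, also $D>0$. ∎

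**Lemma 2.** *Let $\bar a\le1$, $\mu>0$ and $R=(\omega^2+\mu^2)^{-1/2}$. The supremum in (3) may be restricted to $\hat S\le\min(R,R^2/2)$. Moreover, $\Psi(\mu)\le1/(16\mu)$ and $D\le1/4$.*

*Proof.* By (B2), lowering $\hat S$ to $\min(\hat S,R^2/2)$ costs at most $\frac12\int(\hat S-R^2/2)_+\,d\omega/2\pi$ in $\mathcal I$. The penalty decreases by at least this much.

Next, along $\hat S_s=e^{s\phi(\omega)}\hat S$, with $B=S_s^{1/2}aS_s^{1/2}$,

$$\partial_s\mathcal I=\mathcal T\big[\phi\,\big(1-(1+B^2)^{-1}\big)\big].\tag{C7}$$

So lowering $\hat S$ to $\min(\hat S,R)$ costs at most $\int\log^+(\hat S/R)\,d\omega/2\pi$. The penalty again decreases by at least this much.

Finally, $\mathcal I\le S(0)/2$. Maximizing at each frequency gives the bound on $\Psi$, and $\lambda=-1/2$ gives the bound on $D$. ∎

## Appendix D: The onset of chaos

For $a\equiv1$, maximizing at each frequency gives

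$$\Psi(\mu)=\frac12\int_{s<1}(s-1-\log s)\frac{d\omega}{2\pi},\qquad s=\omega^2+\mu^2.$$

The corresponding $F''$ is $\frac2\pi\sqrt{1-\mu^2}$. Since $\mathbb E|a-1|\to0$ as $g\downarrow1$, Lemma 2 and (B2) give convergence to this semicircle.

For the edge, write $f(x)=x^2/2-r(x)$. The function $r$ is convex, $r(x)/x^2$ is increasing, and $r(x)\le x^4/4$, with asymptotic equality at $0$. By (B1), the functional in (3) equals

$$\frac12\int\big[(C_a-\mu^2)S^2-S'^2\big]-\mathcal Tr(B[a]).$$

Convexity around $B[\bar a]$, where the linear term has mean zero, and the bound $a\le g$ give

$$\int r(\bar a\hat S)\frac{d\omega}{2\pi}\le\mathcal Tr(B[a])\le\frac{g^4}4\int\hat S^4\frac{d\omega}{2\pi}.$$

Set $S(\tau)=\kappa^2\psi(\kappa\tau)$ and $\lambda=\kappa^2z/2$. The supremum (4) can be restricted to test functions, because $\operatorname{sech}^2$ is positive definite. Lemma 1(a) now gives $\liminf\kappa^{-5}F\ge\mathcal F(z)$.

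For the upper bound, fix a small $\theta>0$. Split $\psi=\psi_1+\psi_2$ in Fourier space according to whether $\hat\psi\le J$ or $\hat\psi>J$. For small $\kappa$, the quantity $\kappa^{-4}r(\bar a\kappa\hat\psi)$ is at least $(1-\theta)\hat\psi^4/4$ on the first set, and at least $J^2\hat\psi^2/8$ on the second. Also

$$\int6\operatorname{sech}^2t\,\psi^2\le\int6\operatorname{sech}^2t\,\psi_1^2+6\theta\int\psi_1^2+\frac{12}\theta\int\psi_2^2.$$

For large $J$, the net contribution of $\psi_2$ is nonpositive. Thus

$$\limsup\kappa^{-5}F\le\mathcal F(z-7\theta)/(1-\theta).$$

Bounding $\operatorname{sech}^2$ by $1$ shows that $\mathcal F$ is finite. It is convex, hence continuous, so we may let $\theta\to0$.

For $\psi=\operatorname{sech}^2$, the first integral in (4) is $\frac43(3-z)$, and $\int\hat\psi^4dk/2\pi=32(15-\pi^2)/45$. Optimizing the amplitude gives (5). In particular, $\mathcal F(0)>0$, and $\mathcal F(z)/|z|$ diverges at both ends of $(-\infty,0)$.

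The convex functions $\kappa^{-5}F(\kappa^2z/2)$ converge locally uniformly, and their ratios to $|z|$ have intervals as sublevel sets. So the minima of these ratios converge. This proves Theorem 2. ∎

## Appendix E: Threshold crossings at strong coupling

### 1. Notation and second derivatives

Put $\Lambda=g/\beta$. In this appendix, test functions satisfy

$$\hat S\le\frac{\log^5\Lambda}{1+\omega^2}.\tag{E1}$$

We call $S$ *nondegenerate* if also $S(0)\ge1/\log\Lambda$. We write $x\lesssim y$ if $x\le C_\gamma\Lambda^\gamma y$ for every $\gamma>0$, uniformly in $S$. Thus $\|S\|_{H^1}\lesssim1$, $S(0)\lesssim1$ and $S(0)-S(\tau)\lesssim|\tau|$. All time grids are shifted by an independent uniform variable to preserve stationarity.

Define

$$\chi_\Lambda(u)=\beta\Lambda\operatorname{sech}^2(\Lambda u)+\Lambda^{-1},\qquad k_1=\chi_\Lambda'/\Lambda,\qquad k_2(u)=\beta\Lambda^2u\operatorname{sech}^2(\Lambda u).$$

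Both $k_j$ are odd, $|k_j|\lesssim\chi_\Lambda$, and $\Lambda\partial_\Lambda\chi_\Lambda=(k_2'-1)/\Lambda$.

Let $a=\chi_\Lambda(u)$ and $B=B[a]$. We split $\mathcal I$ into a concave part and a remainder:

$$\mathcal I=\mathcal J+\mathcal R,\qquad\mathcal J=\mathcal T\log(1+B).$$

For a perturbation $d$ of the gain, put $Y[d]=(1+B)^{-1/2}B[d](1+B)^{-1/2}$. Then

$$\|Y[d]\|_1\lesssim\mathbb E|d|,\qquad\|Y[d]\|_\infty\le\sup|d|/a.$$

Since $f(x)=\operatorname{Re}\log(x-i)$, the second derivatives in the gain are

$$\partial^2\mathcal I[d,d']=-\operatorname{Re}\mathcal T\big[VY[d]VY[d']\big],\qquad\partial^2\mathcal J[d,d']=-\mathcal T\big[Y[d]Y[d']\big],$$

where $V=1+(1+i)(B-i)^{-1}$. Consequently,

$$\begin{aligned}|\partial^2\mathcal I[d,d']|&\le2\|Y[d]\|_2\|Y[d']\|_2,\\|\partial^2\mathcal R[d,d']|&\le C\|Y[d](1+B)^{-1/2}\|_2\,\|Y[d'](1+B)^{-1/2}\|_2.\end{aligned}\tag{E2}$$

Both are also $\lesssim\mathbb E|d|\cdot\sup|d'|/a$.

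We need two consequences of the lower bound on $\hat\rho_\infty$ in (A1).

First, $u_\infty$ contains as an independent summand a causal moving average of white noise with kernel $cte^{-t}$. Therefore

$$\operatorname{Var}\big(u_\infty(\tau)\mid u_\infty(s),\,s\le0\big)\ge c\min(\tau^3,1)\qquad(\tau>0),\tag{E3}$$

and the same holds with time reversed.

Second, let $\zeta$ be smooth, compactly supported and of sufficiently small amplitude. Then $u_\infty$ contains as an independent summand $G_0\zeta(t)$, or alternatively $\sum_nG_n\zeta(t-n)$, with independent standard Gaussians $G_n$. Indeed, the covariance forms of these processes are bounded by a small multiple of the squared $H^{-2}$ norm.

We also use the Kac–Rice formula [11]. For the processes below, zeros with speed in $[v,v+dv]$ occur at a rate at most $Cv\,dv$, and at least $cv\,dv$ for $v\le1$.

### 2. Fast crossings and grazing events

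**Lemma 3.** *Let $u$ be a centered stationary Gaussian process with $\mathbb Eu^2=1$, $\mathbb Eu'^2\asymp1$ and $\mathbb E|u'(t)-u'(0)|^2\le C|t|$. Let $k=k_1$ or $k_2$.*

*(a) Let $d=\cos(\omega t+\vartheta)k(u)$ with an independent uniform phase $\vartheta$, or let $d=k(u)$ and $\omega=0$. Then*
$$\|Y[d]\|_2^2\lesssim\Lambda^{-2/3}+\min(1,\omega^2/\Lambda^2).$$

*(b) If $u=u_\infty$ and $S$ is nondegenerate, then*
$$\|Y[k(u)](1+B)^{-1/2}\|_2^2\lesssim\Lambda^{-7/10}.$$

*Proof.* Fix a small $\gamma>0$, and put $L=\Lambda^\gamma$ and $\epsilon=L/\Lambda$. Since $\gamma$ is arbitrary, we absorb powers of $L$ into $\lesssim$. Choose the threshold speed $v=L^2\Lambda^{-1/3}$ for (a), and $v=\Lambda^{-3/10}$ for (b).

Call an interval *regular* if on it

$$|u'|\le L,\qquad|u'(s)-u'(s')|\le L(|s-s'|+\Lambda^{-2})^{1/2}.$$

By Gaussian concentration of Hölder norms, an interval of bounded length is irregular with probability smaller than any power of $1/\Lambda$.

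Call a zero $t_j$ *fast* if $v_j=|u'(t_j)|\ge v$ and $[t_j-1,t_j+1]$ is regular. Within distance $2\epsilon/v_j$ of it, the relative change of $u'$ is at most $CL(\epsilon/v_j^3)^{1/2}=o(1)$. So the component $I_j$ of $\{|u|\le\epsilon\}$ containing $t_j$ has length $\asymp\epsilon/v_j$, and $u$ maps it monotonically onto $[-\epsilon,\epsilon]$.

Call a time $t$ *slow* if $|u(t)|\le\epsilon$, the interval $[t-2,t+2]$ is regular, and $t$ lies in no $I_j$. The same estimate shows that $|u'(t)|\le2v$ at a slow time.

Split $d$ into its restrictions to $\bigcup I_j$, to the slow times, and to the rest. The inequality $\|Y[d]\|_2^2\lesssim\mathbb E|d|$ makes the last part negligible. It also gives the bound $\|Y[d]\|_2^2\lesssim1$.

*Fast crossings.* We have $\|Y[d]\|_2^2=\mathcal T[GdGd]$ with $G=S^{1/2}(1+B)^{-1}S^{1/2}$, and this expression is monotone in $G$. By (E1), $G\lesssim(1-\partial_t^2+a)^{-1}$.

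On $\bigcup I_j$, the last operator is bounded by the direct sum of the inverses of the Neumann forms $\int_{I_j}(\psi'^2+a\psi^2)$. Let $A_j=\int_{I_j}a\asymp1/v_j$. Decompose $\psi$ into its $a$-weighted mean and a remainder. This bounds the $j$th inverse by the constant kernel $1/A_j$ plus a positive semidefinite kernel of modulus at most $|I_j|$. The contribution of $I_j$ is therefore

$$\lesssim A_j^{-2}\Big(\int_{I_j}d\Big)^2+\Big(\int_{I_j}|d|\Big)^2\Big(\frac{|I_j|}{A_j}+|I_j|^2\Big).$$

Change variables from $t$ to $u$. Then $\int_{I_j}|d|\lesssim A_j$. Since $k$ is odd,

$$\Big|\int_{I_j}d\Big|\lesssim A_j\big((\Lambda v_j^3)^{-1/2}+|\omega||I_j|\big).$$

The contribution is thus $\lesssim1/(\Lambda v_j^3)+\omega^2/(\Lambda v_j)^2$. By Kac–Rice, the total per unit time is

$$\lesssim\frac1{\Lambda v}+\frac{\omega^2}{\Lambda^2}.$$

This suffices for the fast part of both (a) and (b).

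*Slow times.* Divide time into cells of length $v^2$, and call a cell slow if it contains a slow time. Throughout such a cell, $|u'|\lesssim v$ and $|u|\lesssim v^3$. These bounds hold at its left endpoint with probability $\lesssim v^4$. So slow cells occur at rate $\lesssim v^2$.

Let $\Pi$ be the indicator of the slow cells, and let $\tilde B=\sqrt aS\sqrt a$. We have $Y[d]=Q^*(d/a)Q$ with the contraction $Q=\sqrt aS^{1/2}(1+B)^{-1/2}$. So $Y[d]^2\lesssim Q^*\Pi Q$ for the slow part. It remains to bound $\mathcal T[\Pi\phi(\tilde B)]$, with $\phi(x)=x/(1+x)$ in (a) and $\phi(x)=x/(1+x)^2$ in (b).

For an interval $I$, put $A=\int_Ia$ and $e=1_I\sqrt{a/A}$. The trace of $\tilde B$ on $I$ is $AS(0)$, and $AS(0)-\langle e,\tilde Be\rangle\lesssim A|I|$. Since $\phi(x)\le x$,

$$\operatorname{tr}\big(1_I\phi(\tilde B)\big)\lesssim\langle e,\phi(\tilde B)e\rangle+A|I|.\tag{E4}$$

Using $\phi\le1$ and summing over the slow cells gives $\lesssim v^2$. This proves (a).

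For (b), first consider slow cells on which the range of $u$ does not contain $[-\epsilon,\epsilon]$. The maximum or minimum of $u$ on such a cell lies in that interval. Split off a Gaussian multiple of a bump $\zeta$ that is constant near the cell. It shifts both extrema and leaves $u'$ unchanged. Such a cell therefore has probability $\lesssim\epsilon v$. Also $\mathbb E[a\Pi]\lesssim v$, because $u(t)$ and $u'(t)$ are independent. By (E4), these cells contribute $\lesssim\epsilon/v+v^3\lesssim\Lambda^{-7/10}$.

On every other slow cell, $u$ traverses $[-\epsilon,\epsilon]$ at speed $\lesssim v$. Let $t_0$ be the left endpoint of the cell, and enlarge the cell to $I=[t_0-\ell,t_0+\ell]$ with $\ell=\Lambda^{-2/5}$. Then $A\gtrsim1/v$.

Put $S_*(\tau)=\sup_{|\tau'-\tau|\le1}|S(\tau')|$, so that $\int S_*^2\lesssim1$. Put $A_{\rm out}=\int_{I^c}a(t)S_*(t-t_0)^2dt$. Estimating separately inside and outside $I$ gives

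$$\|(\tilde B-AS(0))e\|^2\lesssim A^2\ell^2+AA_{\rm out}.$$

Apply Chebyshev's inequality to the spectral measure of $e$. Since $\phi(x)\le1/(1+x)$ and $S$ is nondegenerate,

$$\langle e,\phi(\tilde B)e\rangle\lesssim v+\ell^2+vA_{\rm out}.$$

By (E3), the conditional mean of $a(t_0+\tau)$ given $u(t_0)$ and $u'(t_0)$ is at most $C\max(1,|\tau|^{-3/2})$. Therefore

$$\mathbb E[A_{\rm out};\text{slow}]\lesssim v^4\ell^{-1/2},\qquad\mathbb E[A;\text{slow}]\lesssim v^3.$$

In the second bound, the range $|\tau|\le v^2$ is handled by $|u'|\lesssim v$ instead. Insert these estimates in (E4) and divide by the cell length $v^2$. The total is $\lesssim v^3\ell^{-1/2}+v^2\ell^2+v\ell\lesssim\Lambda^{-7/10}$. ∎

### 3. Replacing the input process by its limit

**Lemma 4.** *If $a_g$ is the SCS gain, then $|\mathcal I(S,a_g)-\mathcal I(S,\chi_\Lambda(u_\infty))|\lesssim\Lambda^{-4/5}$.*

*Proof.* Let $u_g=h/\sqrt q$. By Lemma 1(b), (B1) and (B2), replacing $a_g$ by $\chi_\Lambda(u_g)$ costs $\lesssim1/\Lambda$.

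Put $\Omega=\Lambda^{1/5}$. Let $u^\flat$ have spectral density $\hat\rho$ for $|\omega|>\Omega$ and $c_\flat\hat\rho_\infty$ for $|\omega|\le\Omega$, where $c_\flat$ normalizes the variance to one. By (A1), $|c_\flat-1|\lesssim\Lambda^{-2}/\Omega$.

Generate $u_g$ and $u^\flat$ from the same white noise. Then (A1) gives $\mathbb E(u_g-u^\flat)^2\lesssim\Omega\Lambda^{-4}$. The difference is Gaussian and $|\chi_\Lambda'|\le2\Lambda\chi_\Lambda$, so

$$\mathbb E|\chi_\Lambda(u_g)-\chi_\Lambda(u^\flat)|\lesssim\sqrt\Omega/\Lambda=\Lambda^{-9/10}.$$

Now take $u^\flat$ independent of $u_\infty$, and set $u_s=\sqrt s\,u_\infty+\sqrt{1-s}\,u^\flat$. Lemma 3(a) applies to $u_s$ uniformly in $s$. Gaussian integration by parts gives

$$\partial_s\mathcal I(S,\chi_\Lambda(u_s))=\Lambda^2\int(\hat\rho_\infty-\hat\rho^\flat)\,\partial^2\mathcal I[d_\omega,d_\omega]\frac{d\omega}{2\pi},\qquad d_\omega=\cos(\omega t+\vartheta)k_1(u_s).$$

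The term containing $\chi_\Lambda''$ is absent because the two variances agree. By (A1), (E2) and Lemma 3(a), the right side is $\lesssim\Lambda^{-2/3}/\Omega+1/\Lambda$. ∎

### 4. Broadening the threshold increases the functional

**Lemma 5.** *Evaluate all functionals at $a=\chi_\Lambda(u_\infty)$, and fix $b>1$. Then $|\Lambda\partial_\Lambda\mathcal I|\lesssim\Lambda^{-2/3}$. For nondegenerate $S$,*

$$|\Lambda\partial_\Lambda\mathcal R|\lesssim\Lambda^{-7/10},\qquad\mathcal J(\chi_\Lambda)-\mathcal J(\chi_{b\Lambda})\gtrsim\Lambda^{-2/3}.$$

*Proof.* Write $u=u_\infty$ and $\chi=\chi_\Lambda$.

*Shifting the threshold.* Split off $\sum_nG_n\zeta(t-n)$, choosing $\zeta$ so that $\sum_n\zeta(t-n)$ is a small positive constant. Adding $y$ to $u$ shifts every $G_n$ by a fixed multiple of $y$. Couple each $G_n$ maximally with its shifted version, independently in $n$.

This gives a process $\tilde u$ with the law of $u+y$ that differs from $u$ at a given time with probability $O(|y|)$. Given the coupled coefficients, both processes have bounded one-time densities. Hence

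$$\mathbb E\big[(\chi(u)+\chi(\tilde u))1_{u\ne\tilde u}\big]\le C|y|.\tag{E5}$$

In particular, shifting the argument of $\chi$ by $y$ changes $\mathcal J$ by $\lesssim|y|$.

*The derivative bounds.* Let $\mathcal K$ be $\mathcal I$ or $\mathcal R$. Let $\psi(y)$ be its first derivative at the gain $\chi(u+y)$ in the direction $k_2(u+y)$. Interpolate both the gain and the direction linearly between the coupled processes. By (E5) and the bound following (E2), $|\psi(y)-\psi(0)|\lesssim|y|$. On the other hand,

$$\psi'(0)=\partial\mathcal K[k_2'(u)]+\Lambda\,\partial^2\mathcal K[k_1(u),k_2(u)].$$

Since $\Lambda\partial_\Lambda\chi=(k_2'-1)/\Lambda$, it follows that

$$\big|\Lambda\partial_\Lambda\mathcal K+\partial^2\mathcal K[k_1(u),k_2(u)]\big|\lesssim1/\Lambda.$$

Both derivative bounds now follow from (E2) and Lemma 3.

*The gain from concavity.* The density $\frac12\operatorname{sech}^2$ has characteristic function $\prod_{n\ge1}(1+t^2/4n^2)^{-1}$. Each ratio $(1+t^2/4b^2n^2)/(1+t^2/4n^2)$ is the characteristic function of a mixture of a point mass and a Laplace law. So there is a nonzero symmetric variable $X$ with finite variance such that

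$$\chi(u)=\mathbb E_X\chi_{b\Lambda}(u-X/\Lambda)+(1-1/b)/\Lambda.$$

Set $\xi(u)=\mathbb E_X[\operatorname{sign}(X)\,\chi_{b\Lambda}(u-X/\Lambda)]$. Then $|\xi|\le\chi$, and $\xi(u)=\Lambda\xi_0(\Lambda u)$ for a fixed nonzero $\xi_0\in H^1$. Each of $\chi\pm\xi$ dominates an average of shifts of $\chi_{b\Lambda}$. Monotonicity, concavity and (E5) give

$$\mathcal J(\chi_{b\Lambda})-\mathcal J(\chi\pm\xi)\lesssim1/\Lambda.$$

For $z\ge1$, the function $\log(1+x)-\log(1+x/z)$ is concave. Also $x-x^2/2\le\log(1+x)\le x-x^2/2+x^3/3$. Therefore

$$\mathcal J(\chi)-\frac12\sum_\pm\mathcal J(\chi\pm\xi)\ge\frac{\|B[\xi(u)]\|_2^2}{2z^2}-\frac{8\,\mathcal TB^3}{3z^3}.\tag{E6}$$

The correlation $\mathbb E[\xi(u(0))\xi(u(\tau))]$ is nonnegative, by the Hermite expansion and $\rho_\infty\ge0$. It is also at least $c\Lambda-C\tau^2\Lambda^3$, because $\mathbb E\xi(u)^2\asymp\Lambda$ and $\mathbb E[\partial_t\xi(u)]^2\le C\Lambda^3$. Integrating over $|\tau|\le c/\Lambda$ in (B1) gives $\|B[\xi(u)]\|_2^2\gtrsim1$.

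By (E1), $S$ is $\lesssim$ the direct sum of the Neumann resolvents of $1-\partial_t^2$ on unit intervals. Hence $\mathcal TB^3\lesssim\mathbb E(\int_0^1a)^3$. Order the three times and apply (E3) to the last one:

$$\mathcal TB^3\lesssim\int_0^1\min(\Lambda,\tau^{-1})\,d\tau\int_0^1\min(\Lambda,\tau^{-3/2})\,d\tau\lesssim\Lambda^{1/3}.$$

Taking $z=\Lambda^{1/3+\gamma}$ in (E6), with $\gamma>0$ arbitrarily small, completes the proof. ∎

Since $2/3<7/10<4/5$, Lemmas 4 and 5 give, uniformly in $S$,

$$|\mathcal I(S,a_g)-\mathcal I(S,a_{bg})|\lesssim g^{-2/3},\tag{E7}$$

and, uniformly in nondegenerate $S$,

$$\mathcal I(S,a_g)-\mathcal I(S,a_{bg})=g^{-2/3+o(1)}.\tag{E8}$$

## Appendix F: Saturation and overshoot

### 1. The limiting spectrum

Fix $S$ with $\hat S\le C/(1+\omega^2)$. The trace norm of $\sigma_t\otimes\sigma_t-\sigma_s\otimes\sigma_s$ is at most $C|t-s|^{1/2}$. So replacing a gain of bounded mean by its moving average over a window of length $\theta$ changes $B$ by $O(\sqrt\theta)$ in $\|\cdot\|_1$. This also applies to $a_\infty$.

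The zeros of $u_\infty$ are almost surely simple. Hence $\int_0^\theta\chi_\Lambda(u_\infty)\to a_\infty([0,\theta])$ almost surely. By Kac–Rice the means also converge, so the convergence holds in $L^1$. With Lemma 4, this gives $\mathcal I(S,a_g)\to\mathcal I(S,a_\infty)$.

Summing (E7) over $g,2g,4g,\dots$ makes this convergence uniform on the class of $S$ considered. The first truncation in Lemma 2 also applies to $a_\infty$, so $\Psi_g(\mu)\to\Psi_\infty(\mu)$ for $\mu\ne0$. The convex functions $F_g$ therefore converge locally uniformly to the function given by (3). The bound $\Psi\le1/(16|\mu|)$ gives tightness of the spectra and $H_\infty<\infty$.

As $s\downarrow0$, monotone convergence and Kac–Rice give, for $S\ne0$,

$$s^{-2}\mathcal I(sS,a_\infty)\to\tfrac12\mathcal TB[a_\infty]^2\ge\tfrac12S(0)^2\,\mathbb E\sum_{0\le t_j\le1}a_j^2\ge c\int_0^1\frac{dv}v=\infty.$$

Thus $\Psi_\infty(\mu)>0$ for every $\mu$. The support is unbounded, and $H_\infty,D_\infty>0$. This proves part 1 of Theorem 3.

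### 2. The rate of approach

Let $(\log bg)^{-2}\le\mu\le1$. By Lemma 2, near-maximizers of (3) at either coupling $g$ or $bg$ can be chosen to satisfy (E1). They are nondegenerate, because $S(0)\ge2\mathcal I$ and $\Psi(\mu)\ge H\ge c$ for large $g$. Insert the near-maximizers of each problem into the other and use (E8). Uniformly in this range of $\mu$,

$$\Psi_g(\mu)-\Psi_{bg}(\mu)=g^{-2/3+o(1)}.\tag{F1}$$

At $\mu=1$, this is $H(g)-H(bg)=g^{-2/3+o(1)}$.

### 3. The Kaplan–Yorke crossing

To apply (F1) to $D$, we show that a minimizer $\lambda_g$ of $F_g(\lambda)/|\lambda|$ satisfies

$$(\log g)^{-2}-1\le\lambda_g\le-c.\tag{F2}$$

The upper bound follows from $H/|\lambda_g|\le D\le1/4$.

For the lower bound, take $\mu=(\log g)^{-2}$ and a near-maximizer $S$ as in Lemma 2. Then $S(0)\le C\log(1/\mu)$. On the band $|\omega|\le10\mu$, write $\hat S=xR$ with $0\le x\le1$. First raise $x$ to $\max(x,1/e)$, which does not decrease $\mathcal I$. Then raise it geometrically to $1$. During the second operation, $\hat S\ge c/\mu$ on the band and $S(0)\le C\log(1/\mu)$.

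For a multiplier $\phi\ge0$ supported on the band, put $Q=\phi^{1/2}/(\bar a\hat S)$. Then $\phi^{1/2}=BQ-B[a-\bar a]Q$, so

$$\begin{aligned}\mathcal T[\phi(1+B^2)^{-1}]&\le2\|Q\|_2^2+2\|B[a-\bar a]Q\|_2^2\\&\le C\Big(\mu^2+\mu S(0)\int|C_a-\bar a^2|\Big)\int\phi=o(1)\int\phi.\end{aligned}$$

The last step uses Lemma 1(b). By (C7), the two operations increase the functional in (3) by at least

$$\int_{-10\mu}^{10\mu}\Big[\log\frac1{\max(x,1/e)}-\frac{1-x^2}2\Big]\frac{d\omega}{2\pi}-o(\mu)\ge\int_{-10\mu}^{10\mu}\frac{(1-x)^2}2\frac{d\omega}{2\pi}-o(\mu).$$

Near-maximizers must therefore satisfy $\int_{-10\mu}^{10\mu}(1-x)^2d\omega=o(\mu)$. Consequently,

$$\mu\int S^2\ge\pi^{-1}\arctan10-o(1)>0.4.$$

Using these test functions at smaller values of $\mu$ shows that the left derivative of $F_g$ at $\lambda=\mu-1$ is at most $-0.4$. But $-D\ge-1/4$ is a subgradient of $F_g$ at $\lambda_g$. Convexity gives (F2).

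### 4. Conclusion

Evaluate (F1) at the minimizers for $g$ and for $bg$. By (F2), we obtain $D(g)-D(bg)=g^{-2/3+o(1)}$. Together with step 2, this proves part 3.

Local uniform convergence of $F_g$ and (F2) give $D(g)\to D_\infty$. Summing the differences over $g,2g,4g,\dots$ proves part 2.

Finally, $F=\inf_TF_T$, and each $F_T$ is continuous in $g$. So $H$ and $D$ are upper semicontinuous in $g$. They tend to zero as $g\downarrow1$ and exceed their positive limits at large $g$. Each therefore attains its maximum at a finite coupling. ∎
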